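# Sharp Lower Bounds for Fixed Preconditioners for a Mixed Finite Element Method for the Cahn-Hilliard Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Krylov subspace methods for the Newton systems of a mixed finite element convex splitting scheme for the Cahn-Hilliard equation. The preconditioner may be any matrix that does not depend on the phase field $\phi$. Assume that $|\phi|\le1$ and that the mesh size, interfacial width and time step satisfy $h\le\varepsilon\le1$ and $\tau\le1$. We prove that, for the best such preconditioner, the worst-case number of iterations needed to halve the error in the Schur complement norm is of exact order $1+\tau^{1/4}\varepsilon^{-1/2}$. For the first Newton system of the scheme, with its own right-hand side, reaching a relative error $\eta<1$ takes at least $c\min(\eta^{-2},\tau^{1/4}\varepsilon^{-1/2})$ iterations for some initial datum of energy at most $\tau/\varepsilon$. We also determine the optimal convergence factor in the limit $\varepsilon\to0$, $h/\varepsilon\to0$ with $\tau/\varepsilon^2$ fixed.

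## 1 Introduction

Let $\Omega$ be a bounded polygonal or polyhedral domain in $\mathbb R^d$, $d=2,3$. The Cahn-Hilliard energy of a phase field $\phi$ with interfacial width $\varepsilon$ is

$$E(\phi)=\int_\Omega\Big(\frac1{4\varepsilon}(\phi^2-1)^2+\frac\varepsilon2|\nabla\phi|^2\Big)dx. \tag{1.1}$$

It is dissipated by the system

$$\partial_t\phi=\varepsilon\Delta\mu,\qquad \mu=\varepsilon^{-1}(\phi^3-\phi)-\varepsilon\Delta\phi \tag{1.2}$$

with homogeneous Neumann conditions. We discretize (1.2) by the mixed finite element convex splitting scheme of [13], with mesh size $h$ and time step $\tau$. The Jacobian of the scheme depends on $\phi$ only through a mass matrix $\mathbf J(\phi)$ with weight $3\phi^2$.

Brenner, Diegel and Sung [9] solve the Newton systems by MINRES with a block diagonal preconditioner that does not involve $\phi$. Their analysis replaces $\mathbf J(\phi)$ by $\mathbf J(1)$. For this simplified matrix, the preconditioned eigenvalues satisfy $c\max(\tau^{1/2},\varepsilon)\le|\lambda|\le C$, so the iteration count is bounded independently of $\varepsilon$ when $\tau$ is fixed. For the true Jacobian they anticipate and observe some dependence on $\varepsilon$. The approach is extended to a second order scheme in [10].

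Other preconditioners that drop or freeze the nonlinear term appear in [2, 8], and the effect of dropping such a term is bounded from above in [6]. Preconditioners that are rebuilt from the current phase field appear in [5, 7].

We call a preconditioner *fixed* if it does not depend on $\phi$ or on the right-hand side. It may depend on the mesh, $\tau$ and $\varepsilon$, and it may be dense, indefinite or nonsymmetric. We determine how far the solver of [9] can be improved by changing the Krylov method and the fixed preconditioner. The answer is expressed in terms of

$$\Lambda=\tau^{1/4}\varepsilon^{-1/2},\qquad \kappa=1+\tfrac32\Lambda^2,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1.3}$$

We assume $0<\tau,\varepsilon\le1$ and $|\phi|\le1$, start the Krylov iteration from zero, and measure errors in the Schur complement norm. A standard argument shows that preconditioning with the Jacobian at $\phi=1$ gives relative error at most $2\rho^k$ after $k$ steps. We prove three lower bounds.

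1. As $\varepsilon\to0$ and $h/\varepsilon\to0$ with $k$ and $\tau/\varepsilon^2$ fixed, every fixed preconditioner has worst-case error at least $\rho^k-o(1)$ (Theorem 4.2).
2. If $h\le\varepsilon$ and $1\le k\le c\Lambda$, every fixed preconditioner has worst-case error at least $1/2$, even over phase fields with $E(\phi)\le\tau/\varepsilon$ (Theorem 5.1(i)).
3. Under the same conditions, there is an initial datum of energy at most $\tau/\varepsilon$ for which the error in the first Newton system of the first time step is at least $ck^{-1/2}$ (Theorem 5.1(ii)).

We know of no earlier lower bound on iteration counts for these systems that covers all fixed preconditioners. A lower bound on the condition number would not suffice, because Krylov methods exploit eigenvalue clusters. The closest results are the matrix-vector lower bounds of [16, 11] and the negative results for circulant-like preconditioners in [17]. The former range over all matrices with a given condition number. They do not apply to our sparse family, whose members can be recovered from a bounded number of products. The latter restrict the structure of the preconditioner.

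Our proofs use the fact that Krylov vectors are polynomials in $\phi$, in the spirit of the polynomial method of [4]. The difficulty is that a Krylov method combines these vectors with coefficients that also depend on $\phi$. We remove this dependence with the coincidence theorem of Bárány, Shlosman and Szűcs [3], using a parametrization from Alon's work on necklace splitting [1]. The use of Borsuk-type theorems for lower bounds is familiar from nonlinear approximation [12].

Section 2 describes the Newton systems and the upper bound. Section 3 contains the topological lemma. The lower bounds are proved in Sections 4 and 5, and Section 6 discusses their scope.

## 2 A Mixed Finite Element Method

Let $\mathcal T_h$ belong to a quasi-uniform family of triangulations of $\Omega$, where $h$ is the largest element diameter. Let $S_h$ be the space of continuous piecewise linear functions, with nodal basis $\varphi_1,\dots,\varphi_{n_h}$ and nodal interpolation operator $I_h$. The subspace of functions with zero mean is $\mathring S_h$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The positive constants $c$ and $C$ depend only on $\Omega$ and the regularity of the mesh family.

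With $w=\varepsilon\mu$, one time step determines $w^m,\phi^m\in S_h$ from

$$\begin{aligned}
\tau(\nabla w^m,\nabla\nu)+(\phi^m-\phi^{m-1},\nu)&=0&&\forall\,\nu\in S_h,\\
(w^m,\psi)-((\phi^m)^3-\phi^{m-1},\psi)-\varepsilon^2(\nabla\phi^m,\nabla\psi)&=0&&\forall\,\psi\in S_h.
\end{aligned}\tag{2.1}$$

Start Newton's method from $(0,\phi^{m-1})$. Every Newton iterate then satisfies the first equation. The correction to be subtracted from an iterate with phase field $\phi$ solves $\mathbf B_\phi\mathbf x=\mathbf b_g$, where

$$\mathbf B_\phi=\begin{bmatrix}\tau\mathbf K&\mathbf M\\ \mathbf M&-\varepsilon^2\mathbf K-\mathbf J(\phi)\end{bmatrix},\qquad
\mathbf b_g=\begin{bmatrix}0\\ -(g(\varphi_n))_n\end{bmatrix}. \tag{2.2}$$

Here $\mathbf K$ and $\mathbf M$ are the stiffness and mass matrices, $\mathbf J(\phi)$ has entries $3(\phi^2\varphi_n,\varphi_{n'})$, and $g$ is a linear functional on $S_h$. In the first Newton iteration, $\phi=\phi^{m-1}$ and $g$ equals

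$$G_\phi(\psi)=(\phi^3-\phi,\psi)+\varepsilon^2(\nabla\phi,\nabla\psi). \tag{2.3}$$

For $v\in\mathring S_h$, let $\|v\|_{-1,h}$ be the maximum of $(v,\psi)/\|\nabla\psi\|$ over nonconstant $\psi\in S_h$. Let $\mathcal S_\phi$ be the inner product on $\mathring S_h$ with norm

$$\|v\|_\phi^2=\mathcal S_\phi(v,v)=\tau^{-1}\|v\|_{-1,h}^2+\varepsilon^2\|\nabla v\|^2+3\|\phi v\|^2. \tag{2.4}$$

This is the Schur complement norm. Eliminating the first unknown shows that $\mathbf B_\phi$ is nonsingular and that the second component of $\mathbf x$ is the function $u=u(\phi,g)\in\mathring S_h$ with $\mathcal S_\phi(u,\psi)=g(\psi)$ for all $\psi\in\mathring S_h$. Consequently,

$$\|u\|_\phi=\max_{0\ne v\in\mathring S_h}\frac{g(v)}{\|v\|_\phi},\qquad
\|u-y\|_\phi^2=\|u\|_\phi^2-\big[2g(y)-\|y\|_\phi^2\big]\quad\forall\,y\in\mathring S_h. \tag{2.5}$$

Let $\mathbf Q$ be any real $2n_h\times2n_h$ matrix. It represents the action of the preconditioner, for example a multigrid cycle. With left or right preconditioning, the $k$-th iterate of MINRES or GMRES lies in the span of the vectors $(\mathbf Q\mathbf B_\phi)^l\mathbf Q\mathbf b_g$, $0\le l<k$.

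Let $\Pi$ map a coefficient vector to the zero mean part of its second component. For $\mathbf a\in\mathbb R^k$, define

$$y(\mathbf a,\phi,g)=\Pi\sum_{l=0}^{k-1}a_l(\mathbf Q\mathbf B_\phi)^l\mathbf Q\mathbf b_g,\qquad
e_k(\mathbf Q,\phi,g)=\min_{\mathbf a\in\mathbb R^k}\frac{\|u(\phi,g)-y(\mathbf a,\phi,g)\|_\phi}{\|u(\phi,g)\|_\phi}, \tag{2.6}$$

with $e_k=0$ if $u(\phi,g)=0$. A lower bound for $e_k$ applies to every rule for selecting an iterate from the Krylov space.

Put $\delta=\Lambda^{-2}=\varepsilon\tau^{-1/2}$. Since $\|v\|^2\le\|v\|_{-1,h}\|\nabla v\|$, we have

$$\|v\|_\phi^2\ge\int_\Omega(2\delta+3\phi^2)v^2\,dx\qquad\forall\,v\in\mathring S_h. \tag{2.7}$$

This gives the standard upper bound.

**Proposition 2.1.** *Let $\mathbf B_1$ be the matrix (2.2) for $\phi\equiv1$. If $|\phi|\le1$, then $e_k(\mathbf B_1^{-1},\phi,g)\le2\rho^k$ for every $g$.*

*Proof.* By (2.7), $\kappa^{-1}\mathcal S_1\le\mathcal S_0\le\mathcal S_\phi\le\mathcal S_1$ as quadratic forms. Define $A:\mathring S_h\to\mathring S_h$ by $\mathcal S_1(Av,\psi)=\mathcal S_\phi(v,\psi)$. Then $A$ is self-adjoint with respect to $\mathcal S_\phi$ and its spectrum lies in $[\kappa^{-1},1]$.

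The matrices $\mathbf B_\phi$ and $\mathbf B_1$ differ only in their $(2,2)$ blocks. Hence $\mathbf B_1^{-1}\mathbf B_\phi$ maps a vector with second component $v\in\mathring S_h$ to one with second component $Av$. The second component of $\mathbf B_1^{-1}\mathbf b_g$ is $Au$. Thus $u-y$ ranges over all $P(A)u$ with $\deg P\le k$ and $P(0)=1$, and the Chebyshev estimate [14] applies. ∎

## 3 A Coincidence Lemma

For fixed $\mathbf a$, the function $y(\mathbf a,\phi,g)$ is a polynomial of degree at most $2k-2$ in $\phi$. We will find a cycle of phase fields on which a single vector $\mathbf a$ can be used.

For the rest of the paper, fix $k\ge1$ and a prime $q$ with $4k+4<q<8k+8$. Such a prime exists by Bertrand's postulate. Set

$$\theta_j=2\pi j/q,\qquad \zeta=\exp(2\pi\sqrt{-1}/q),\qquad Y=\{t\zeta^j:\ 0\le t\le2,\ 0\le j<q\}\subset\mathbb C.$$

Sums over $j$ run from $0$ to $q-1$. We use the following result of [3], in the form given in [15, Chapter 6].

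**Coincidence theorem.** *Let $q$ be prime, $p\ge1$ and $m=p(q-1)$. Let*
$$X=\{(x_0,\dots,x_m)\in Y^{m+1}:\ |x_0|+\dots+|x_m|=1\}$$
*be the $(m+1)$-fold join of $\mathbb Z_q$. For every continuous $\Phi:X\to\mathbb R^p$ there is an $x\in X$ with $\Phi(x)=\Phi(\zeta x)=\dots=\Phi(\zeta^{q-1}x)$.*

Given $p$, put $N=2p(q-1)$ and

$$Z=\{\xi\in Y^N:\ |\xi_i|=2\text{ for at least }N/2\text{ indices }i\}.$$

This set is compact and invariant under multiplication by $\zeta$.

**Lemma 3.1.** *Let $f:\mathbb R^p\times Z\to\mathbb R$ be continuous, and convex in its first argument. Suppose that $\inf_{\mathbf a}f(\mathbf a,\xi)<\eta$ for every $\xi\in Z$. Then there exist $\mathbf a\in\mathbb R^p$ and $\xi\in Z$ such that $f(\mathbf a,\zeta^j\xi)<\eta$ for all $j$.*

*Proof.* Each point of $Z$ has a neighborhood on which $f(\mathbf a,\cdot)<\eta$ for one vector $\mathbf a$. By convexity, a partition of unity gives a continuous map $\mathbf a:Z\to\mathbb R^p$ with $f(\mathbf a(\xi),\xi)<\eta$ for all $\xi$.

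For $x\in X$, cut $[0,N]$ into consecutive intervals $L_0,\dots,L_m$ of lengths $N|x_0|,\dots,N|x_m|$. Define

$$\xi_i(x)=\sum_{n:\,x_n\ne0}\frac{x_n}{|x_n|}\min\big\{2,\ 4\operatorname{dist}(i-\tfrac12,\mathbb R\setminus L_n)\big\},\qquad 1\le i\le N.$$

At most one term is nonzero, so $\xi_i(x)\in Y$. The $n$-th term has modulus at most $2N|x_n|$, so $\xi_i$ is continuous even where some $x_n$ vanishes. Moreover, $|\xi_i(x)|=2$ unless one of the $m=N/2$ cut points lies in $(i-1,i)$. Hence $\xi(x)\in Z$, and clearly $\xi(\zeta x)=\zeta\xi(x)$. The lemma follows from the coincidence theorem applied to $\Phi(x)=\mathbf a(\xi(x))$. ∎

We will build phase fields and right-hand sides from two continuous functions on $Y$:

$$s(t\zeta^j)=\min(t,1)\sin\theta_j,\qquad \omega(t\zeta^j)=\max(t-1,0).$$

Along the orbit of a point $\xi\in Z$, write $s_{ij}=s(\zeta^j\xi_i)$ and $\omega_i=\omega(\zeta^j\xi_i)$. The number $\omega_i$ does not depend on $j$, and $\omega_i=1$ for at least $N/2$ indices. Furthermore,

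$$\omega_i>0\quad\Longrightarrow\quad s_{ij}=\sin(\theta_j+\vartheta_i)\ \text{ for some }\vartheta_i\in\{\theta_0,\dots,\theta_{q-1}\}. \tag{3.1}$$

We say that a sequence $(y_j)$ has *degree at most $n$* if $y_j=T(\theta_j)$ for a vector-valued trigonometric polynomial $T$ of degree at most $n$. Each sequence $(s_{ij})_j$ has degree at most 1. Since $\mathbf B_\phi$ is quadratic and $G_\phi$ is cubic in $\phi$, any sequence $(\phi_j)$ of degree at most 1 satisfies, for fixed $\mathbf a$ and $g$,

$$\deg\,\big(y(\mathbf a,\phi_j,g)\big)_j\le2k-2,\qquad \deg\,\big(y(\mathbf a,\phi_j,G_{\phi_j})\big)_j\le2k+1. \tag{3.2}$$

Finally, $q>4k+4$ implies that, for every real $\vartheta$ and integer $n$,

$$\sum_j\cos\big(n(\theta_j+\vartheta)\big)\,y_j=0\qquad\text{if }\ \deg\,(y_j)<n\le2k+2. \tag{3.3}$$

## 4 The Optimal Convergence Factor

Let $\ell=\varepsilon\Lambda=\varepsilon^{1/2}\tau^{1/4}$. Then

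$$\mathcal S_0(v,v)=\delta\big(\ell^{-2}\|v\|_{-1,h}^2+\ell^2\|\nabla v\|^2\big). \tag{4.1}$$

Thus (2.7) is nearly an equality for waves of frequency $1/\ell$. We need $N$ such waves with disjoint supports.

**Lemma 4.1.** *Let $\gamma=N^{2/d}\ell^2+h/\ell$. There is a constant $\gamma_0>0$ such that, if $\gamma\le\gamma_0$, there exist $\chi_i\in S_h$ and $v_i\in\mathring S_h$, $1\le i\le N$, with the following properties. The $\chi_i$ have disjoint supports, $0\le\chi_i\le1$, $\chi_i=1$ on the support of $v_i$, and $\|v_i\|=1$. Moreover,*

$$\mathcal S_0(v,v)\le2\delta(1+C\gamma)\|v\|^2\qquad\forall\,v\in\operatorname{span}\{v_1,\dots,v_N\}. \tag{4.2}$$

*Proof.* The domain contains $N$ disjoint balls $B(z_i,7H)$ with $H=cN^{-1/d}$. If $\gamma_0$ is small, then $h/\ell$ and $\ell/H$ are small. Fix a nonzero smooth function $\Gamma$ supported in the unit ball, and put

$$\Psi_i(x)=\ell\,\Gamma\big((x-z_i)/H\big)\sin(x_1/\ell).$$

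Let $\Psi=\sum_it_i\Psi_i$ and $V=\partial_1\Psi$. For small $\ell/H$ we have $\|V\|^2\ge cH^d\sum_it_i^2$. Differentiation therefore gives

$$\|\ell^{-1}\Psi+\ell\,\partial_1V\|+\ell\sum_{n=2}^d\|\partial_nV\|\le C\frac\ell H\|V\|,\qquad |V|_{H^2}\le C\ell^{-2}\|V\|.$$

Since $(\Psi,\partial_1V)=-\|V\|^2$, it follows that

$$\ell^{-2}\|\Psi\|^2+\ell^2\|\nabla V\|^2\le(2+C\ell^2/H^2)\|V\|^2. \tag{4.3}$$

To pass to $S_h$, define the averaging operator $P_hf=\sum_n\frac{(f,\varphi_n)}{(1,\varphi_n)}\varphi_n$. It is a self-adjoint contraction on $L^2(\Omega)$. Its nodal values are weighted means over nodal patches, so $\|\psi-P_h\psi\|\le Ch\|\nabla\psi\|$ for $\psi\in S_h$. Set

$$v=I_hV+P_h(V-I_hV).$$

Then $V-v=(I-P_h)(V-I_hV)$. The standard interpolation and inverse estimates yield

$$\|V-v\|+h\|\nabla(V-v)\|\le Ch^2|V|_{H^2},\qquad |(V-v,\psi)|\le Ch^3|V|_{H^2}\|\nabla\psi\|\quad\forall\,\psi\in S_h.$$

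Taking $\psi=1$ shows that $v\in\mathring S_h$. Since $|(V,\psi)|\le\|\Psi\|\|\nabla\psi\|$, we obtain

$$\ell^{-1}\|v\|_{-1,h}\le\ell^{-1}\|\Psi\|+C\frac h\ell\|V\|,\qquad
\ell\|\nabla v\|\le\ell\|\nabla V\|+C\frac h\ell\|V\|,\qquad
\|v\|\ge\Big(1-C\frac h\ell\Big)\|V\|.$$

Together with (4.1) and (4.3), these inequalities prove the estimate in (4.2) for $v$.

The map $\Psi\mapsto v$ is linear, so we may take $v_i$ to be the normalized image of $\Psi_i$. Its support lies in $B(z_i,4H)$. Let $\chi_i$ equal 1 at the nodes in $B(z_i,5H)$ and 0 at all other nodes. ∎

**Theorem 4.2.** *For every matrix $\mathbf Q$ and every $k\ge1$,*

$$\sup_{\phi\in S_h,\ |\phi|\le1}\ \sup_g\ e_k(\mathbf Q,\phi,g)^2\ \ge\ \rho^{2k}-C\Big(k^{4/d}\ell^2+\frac h\ell\Big). \tag{4.4}$$

*Proof.* Take $p=k$, so that $N\le32k^2$. We may assume $\gamma\le\gamma_0$, since otherwise the right-hand side of (4.4) is negative for large $C$. For $\xi\in Z$, define

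$$\phi_\xi=\sum_is(\xi_i)\chi_i,\qquad g_\xi(\psi)=\sum_i\omega(\xi_i)(v_i,\psi).$$

Then $|\phi_\xi|\le1$ and $u(\phi_\xi,g_\xi)\ne0$.

Let $\eta$ be any number larger than the supremum of $e_k$. Apply Lemma 3.1 to the quotient in (2.6) with $(\phi,g)=(\phi_\xi,g_\xi)$. We obtain a vector $\mathbf a$ and an orbit $(\zeta^j\xi)$, along which $g=g_\xi$ is constant. Write $\phi_j=\phi_{\zeta^j\xi}$, $u_j=u(\phi_j,g)$ and $y_j=y(\mathbf a,\phi_j,g)$. Put

$$F=\sum_j\|u_j\|_{\phi_j}^2,\qquad W=\sum_j\big[2g(y_j)-\|y_j\|_{\phi_j}^2\big]. \tag{4.5}$$

By (2.5),

$$F-W=\sum_j\|u_j-y_j\|_{\phi_j}^2<\eta^2F. \tag{4.6}$$

We bound $W$ from above and $F$ from below. Let

$$\lambda(\theta)=2\delta+3\sin^2\theta=2\delta(\cos^2\theta+\kappa\sin^2\theta),\qquad L=\sum_j\frac1{\lambda(\theta_j)}.$$

The Poisson kernel expansion gives

$$\frac1{\lambda(\theta)}=\frac1{2\delta\sqrt\kappa}\sum_{n\in\mathbb Z}\rho^{|n|}\cos(2n\theta).$$

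Since $q$ is odd and $\rho^{|n+k|}\ge\rho^k\rho^{|n|}$,

$$\sum_j\frac{\cos(2k\theta_j)}{\lambda(\theta_j)}=\frac q{2\delta\sqrt\kappa}\sum_{n\in q\mathbb Z}\rho^{|n+k|}\ \ge\ \frac{q\rho^k}{2\delta\sqrt\kappa}\sum_{n\in q\mathbb Z}\rho^{|n|}=\rho^kL. \tag{4.7}$$

Set $\lambda_{ij}=2\delta+3s_{ij}^2$ and $T_{ij}=(y_j,v_i)$. If $\omega_i>0$, then $\lambda_{ij}=\lambda(\theta_j+\vartheta_i)$ by (3.1). Using (3.2), (3.3), (4.7) and the Cauchy-Schwarz inequality, we find

$$\omega_i\rho^kL\le\sum_j\cos\big(2k(\theta_j+\vartheta_i)\big)\Big(\frac{\omega_i}{\lambda_{ij}}-T_{ij}\Big)\le L^{1/2}\Big(\sum_j\lambda_{ij}\Big(\frac{\omega_i}{\lambda_{ij}}-T_{ij}\Big)^2\Big)^{1/2}.$$

Squaring and expanding gives

$$\sum_j\big(2\omega_iT_{ij}-\lambda_{ij}T_{ij}^2\big)\le(1-\rho^{2k})L\,\omega_i^2,$$

which also holds when $\omega_i=0$. Since $\phi_j=s_{ij}$ on the support of $v_i$, (2.7) implies $\|y_j\|_{\phi_j}^2\ge\sum_i\lambda_{ij}T_{ij}^2$. Therefore

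$$W\le(1-\rho^{2k})L\sum_i\omega_i^2. \tag{4.8}$$

Next, for each $j$ take $v=\sum_i(\omega_i/\lambda_{ij})v_i$. Then $g(v)=\sum_i\omega_i^2/\lambda_{ij}$, and (4.2) gives $\|v\|_{\phi_j}^2\le(1+C\gamma)g(v)$. By (2.5), $\|u_j\|_{\phi_j}^2\ge g(v)/(1+C\gamma)$. Summing over $j$ yields

$$F\ge(1+C\gamma)^{-1}L\sum_i\omega_i^2. \tag{4.9}$$

Combining (4.6), (4.8) and (4.9), we conclude that

$$\eta^2>1-(1-\rho^{2k})(1+C\gamma)\ge\rho^{2k}-C\gamma.$$

Since $N\le32k^2$, this proves (4.4). ∎

Let $\mathcal E_k=\inf_{\mathbf Q}\sup_{|\phi|\le1}\sup_ge_k(\mathbf Q,\phi,g)$. When $\tau/\varepsilon^2$ is fixed, $\ell$ is a fixed multiple of $\varepsilon$. Proposition 2.1 and Theorem 4.2 then give the following result.

**Corollary 4.3.** *Fix $k$ and $\tau/\varepsilon^2$. As $\varepsilon\to0$ and $h/\varepsilon\to0$,*

$$\rho^k\le\liminf\mathcal E_k\le\limsup\mathcal E_k\le2\rho^k.$$

**Remark 4.4.** In this limit, replacing $\mathbf J(\phi)$ by $\mathbf J(1)$, as in [9], yields a preconditioner with the best possible convergence factor among all fixed ones. For large $\Lambda$ we have $1/\log(1/\rho)\sim\sqrt{3/8}\,\Lambda$.

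## 5 A Lower Bound for the First Time Step

The phase fields in Section 4 have large energy, and the right-hand sides were chosen freely. We now use phase fields that equal 1 outside a small set, and we treat the right-hand side $G_\phi$ produced by the scheme. The only condition on the mesh size is $h\le\varepsilon$.

**Theorem 5.1.** *There are positive constants $c_*$ and $C_*$, depending only on $\Omega$ and the mesh regularity, with the following property. Let $h\le\varepsilon$ and $1\le k\le c_*\Lambda$, and put*

$$\mathcal A_k=\{\phi\in S_h:\ |\phi|\le1,\ E(\phi)\le C_*k^{d+2}\varepsilon^{d-1}\}.$$

*Then $E\le\tau/\varepsilon$ on $\mathcal A_k$, and the following statements hold for every matrix $\mathbf Q$.*

*(i) There exist $\phi\in\mathcal A_k$ and $g$ with $e_k(\mathbf Q,\phi,g)\ge1/2$.*

*(ii) There exists $\phi\in\mathcal A_k$ with $e_k(\mathbf Q,\phi,G_\phi)\ge c_*k^{-1/2}$.*

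*Proof.* Take $p=2k$, so that $N\le64k^2$. Let $R_0\ge64$ be an even integer, and put

$$R=R_0q,\qquad r=16R\varepsilon.$$

We will choose $R_0$ large, then $C_*$ large, and finally $c_*$ small. The other constants in this proof do not depend on these choices.

For small $c_*$ we have $R\le\Lambda$. Also,

$$N^{1/d}r\le CR_0k^2\varepsilon\le CR_0c_*^2\tau^{1/2}.$$

Hence, for small $c_*$, $\Omega$ contains $N$ disjoint closed cubes $D_i$ of side $r$ with edges parallel to the axes. Let $D$ be their union.

*Step 1: The phase fields.* Define

$$\chi=I_h\min\big\{1,(\varepsilon^{-1}\operatorname{dist}(\cdot,D)-1)_+\big\},\qquad b_x=I_h\Big(1-\frac{|\cdot-x|}{2\varepsilon}\Big)_+.$$

These functions take values in $[0,1]$ and have gradients bounded by $C/\varepsilon$. Since $h\le\varepsilon$, the function $\chi$ vanishes on $D$ and equals 1 at distance at least $3\varepsilon$ from $D$. The bump $b_x$ vanishes outside $B(x,3\varepsilon)$ and is at least $1/4$ on $B(x,\varepsilon/2)$.

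Divide each $D_i$ into $R^d$ subcubes of side $16\varepsilon$, and let $\mathbf n=(1,0,\dots,0)$. Let $\alpha_i$ be the sum of $b_{x+4\varepsilon\mathbf n}$ over the centers $x$ of all subcubes of $D_i$. Let $\beta_i$ be the sum of $b_{x-4\varepsilon\mathbf n}$ over the centers of the subcubes in the left half of $D_i$. All these bumps and $\chi$ have disjoint supports.

For $\xi\in Z$, define

$$\sigma_i=R^{-1}\omega(\xi_i)\beta_i,\qquad \phi_\xi^\pm=\chi+\sum_is(\xi_i)\alpha_i\pm\sum_i\sigma_i.$$

Then $|\phi_\xi^\pm|\le1$ and

$$E(\phi_\xi^\pm)\le C|D|/\varepsilon\le CR_0^dk^{d+2}\varepsilon^{d-1}. \tag{5.1}$$

Thus $\phi_\xi^\pm\in\mathcal A_k$ for a suitable $C_*$. Since $k\varepsilon\le1$, we have $k^{d+2}\varepsilon^{d-1}\le k^4\varepsilon\le c_*^4\tau/\varepsilon$. Hence $E\le\tau/\varepsilon$ on $\mathcal A_k$ for small $c_*$.

Because the supports are disjoint, $(\phi_\xi^+)^2=(\phi_\xi^-)^2$. The two phase fields therefore have the same Jacobian and the same norm (2.4). For the same reason,

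$$g_\xi:=\tfrac12\big(G_{\phi_\xi^+}-G_{\phi_\xi^-}\big)=\sum_ig_i,\qquad\text{where } g_i=G_{\sigma_i}. \tag{5.2}$$

The functionals $g_i$ are constant along every orbit.

In Steps 2 and 3, fix any $\xi\in Z$. Write $g=g_\xi$, $\phi_j=\phi^+_{\zeta^j\xi}$ and $u_j=u(\phi_j,g)$, and define $F$ by (4.5).

*Step 2: A lower bound for $F$.* Let $x_i'$ and $x_i''$ be the centers of the left and right halves of $D_i$. Put

$$w_i'=I_h(1-8|\cdot-x_i'|/r)_+,\qquad w_i''=I_h(1-8|\cdot-x_i''|/r)_+,\qquad \psi_i=w_i'-\frac{(w_i',1)}{(w_i'',1)}w_i''.$$

The functions $w_i'$ and $w_i''$ are supported in their respective halves. Each is at least $1/4$ on a ball of radius $r/16$, and this ball contains at least $cR^d$ subcubes. Thus $\psi_i\in\mathring S_h$ is supported in $D_i$, is nonnegative on the left half, and satisfies

$$|\psi_i|\le C,\qquad |\nabla\psi_i|\le C/r,\qquad (\beta_i,\psi_i)\ge cr^d.$$

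If $\omega_i=1$ and $R_0$ is large, then

$$-g(\psi_i)=(\sigma_i-\sigma_i^3,\psi_i)-\varepsilon^2(\nabla\sigma_i,\nabla\psi_i)\ge(cR^{-1}-CR^{-2})r^d\ge\tfrac c2R^{-1}r^d. \tag{5.3}$$

In particular, $u_j\ne0$ for all $j$.

Let $\mathcal I_j=\{i:\omega_i=1,\ s_{ij}=0\}$ and $v=-\sum_{i\in\mathcal I_j}\psi_i$. The Poincaré inequality on each $D_i$ gives $\|v\|_{-1,h}\le Cr\|v\|$. On the support of $v$ we have $|\phi_j|\le R^{-1}$. Also $\tau^{-1}r^2=256R^2\Lambda^{-4}\le256R^{-2}$. Therefore

$$\|v\|_{\phi_j}^2\le C\big(\tau^{-1}r^2+\varepsilon^2r^{-2}+R^{-2}\big)|\mathcal I_j|\,r^d\le CR^{-2}|\mathcal I_j|\,r^d.$$

By (2.5) and (5.3), $\|u_j\|_{\phi_j}^2\ge c|\mathcal I_j|r^d$. Since $q$ is odd, (3.1) shows that each index with $\omega_i=1$ belongs to exactly one $\mathcal I_j$. There are at least $N/2$ such indices, so

$$F\ge c_1|D|. \tag{5.4}$$

*Step 3: Approximation by sequences of low degree.* We claim that, for large $R_0$, every sequence $(y_j)$ in $\mathring S_h$ of degree at most $2k+1$ satisfies

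$$\sum_j\|u_j-y_j\|_{\phi_j}^2\ge F/2. \tag{5.5}$$

Put

$$A_{ij}=\varepsilon^2\|\nabla y_j\|_{L^2(D_i)}^2+3\|\phi_jy_j\|_{L^2(D_i)}^2,\qquad \Sigma=\sum_j\|y_j\|_{\phi_j}^2\ \ge\ \sum_{i,j}A_{ij}.$$

Every subcube of $D_i$ contains a ball of radius $\varepsilon/2$ on which $|\phi_j|\ge|s_{ij}|/4$. The Poincaré inequality on the subcubes gives $s_{ij}^2\|y_j\|_{L^2(D_i)}^2\le CA_{ij}$. Since $|\sigma_i|+\varepsilon|\nabla\sigma_i|\le C/R$, it follows that

$$|s_{ij}|\,|g_i(y_j)|\le CR^{-1}r^{d/2}A_{ij}^{1/2}. \tag{5.6}$$

If $\omega_i=0$, then $g_i=0$. If $\omega_i>0$, then (3.3) gives

$$\sum_jg_i(y_j)=\sum_j\big[1-\cos\big((2k+2)(\theta_j+\vartheta_i)\big)\big]g_i(y_j).$$

The weights in brackets lie in $[0,2]$, and the weight vanishes at the only index $j$ with $s_{ij}=0$. Using (5.6) and the identity $\sum_{j=1}^{q-1}\sin^{-2}\theta_j=(q^2-1)/3$, we obtain

$$\sum_jg_i(y_j)\le C\frac qRr^{d/2}\Big(\sum_jA_{ij}\Big)^{1/2}.$$

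Summation over $i$ yields $\sum_jg(y_j)\le C_2R_0^{-1}|D|^{1/2}\Sigma^{1/2}$. Hence

$$2\sum_jg(y_j)-\Sigma\le C_2^2R_0^{-2}|D|.$$

By (5.4), the right-hand side is at most $F/2$ once $R_0^2\ge2C_2^2/c_1$. The claim (5.5) now follows from (2.5).

*Step 4: Proof of (i).* Suppose that $e_k(\mathbf Q,\phi_\xi^+,g_\xi)<1/2$ for every $\xi\in Z$. Apply Lemma 3.1 to the quotient in (2.6), leaving $k$ of the $p$ coordinates unused. We obtain an orbit and a vector $\mathbf a$ for which $y_j=y(\mathbf a,\phi_j,g)$ satisfies $\sum_j\|u_j-y_j\|_{\phi_j}^2<F/4$. This contradicts (3.2) and (5.5).

*Step 5: Proof of (ii).* Let $u_\xi^\pm=u(\phi_\xi^\pm,G_{\phi_\xi^\pm})$ and $\eta=(c_1|D|/(2q))^{1/2}$. For $(\mathbf a^+,\mathbf a^-)\in\mathbb R^{2k}$, define

$$f(\mathbf a^+,\mathbf a^-,\xi)=\max_\pm\big\|u_\xi^\pm-y(\mathbf a^\pm,\phi_\xi^\pm,G_{\phi_\xi^\pm})\big\|_{\phi_\xi^\pm}.$$

Suppose that $\inf f(\cdot,\cdot,\xi)<\eta$ for every $\xi\in Z$. Lemma 3.1 and (3.2) give an orbit and two sequences $(y_j^\pm)$ of degree at most $2k+1$ such that $\|u^\pm_{\zeta^j\xi}-y_j^\pm\|_{\phi_j}<\eta$ for all $j$.

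By (5.2), $u_j=\frac12(u^+_{\zeta^j\xi}-u^-_{\zeta^j\xi})$. Thus $y_j=\frac12(y_j^+-y_j^-)$ satisfies

$$\sum_j\|u_j-y_j\|_{\phi_j}^2<q\eta^2=c_1|D|/2\le F/2,$$

contrary to (5.5). Consequently, for some $\xi$ and some sign, the phase field $\phi=\phi_\xi^\pm$ satisfies

$$\min_{\mathbf a}\|u(\phi,G_\phi)-y(\mathbf a,\phi,G_\phi)\|_\phi^2\ge\frac{c_1|D|}{2q}. \tag{5.7}$$

On the other hand, for every $v\in\mathring S_h$,

$$|G_\phi(v)|\le\|\phi^2-1\|\,\|\phi v\|+\varepsilon^2\|\nabla\phi\|\,\|\nabla v\|\le\big(2\varepsilon E(\phi)\big)^{1/2}\|v\|_\phi.$$

By (2.5) and (5.1), $\|u(\phi,G_\phi)\|_\phi^2\le C|D|$. Since $q<16k$, (5.7) gives $e_k(\mathbf Q,\phi,G_\phi)^2\ge c/k$, which proves (ii) for small $c_*$. ∎

Since $\rho\le\exp(-2/\sqrt\kappa)$, Proposition 2.1 and Theorem 5.1(i) determine the order of the optimal iteration count.

**Corollary 5.2.** *If $h\le\varepsilon$, the smallest $k$ with $\mathcal E_k<1/2$ satisfies*

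$$c\,(1+\tau^{1/4}\varepsilon^{-1/2})\le k\le C\,(1+\tau^{1/4}\varepsilon^{-1/2}).$$

*If also $\tau\le\varepsilon$, the same holds when the phase fields are restricted by $E(\phi)\le1$.*

**Remark 5.3.** Take the phase field in Theorem 5.1(ii) as the discrete initial datum $\phi^0$. Then $\mathbf B_\phi\mathbf x=\mathbf b_{G_\phi}$ is the first linear system of the simulation. In the worst case, reaching relative error $\eta<1$ for this system requires at least $c\min(\eta^{-2},\Lambda)$ iterations.

**Remark 5.4.** Fix $\tau$ and let $\varepsilon\to0$ with $h\le\varepsilon$. Theorem 5.1(i) shows that, even under the restriction $E(\phi)\le1$, halving the error can require $c\varepsilon^{-1/4}$ iterations for $d=2$ and $c\varepsilon^{-2/5}$ iterations for $d=3$. Thus the independence of $\varepsilon$ that [9] establishes for the simplified matrix fails, in this worst-case sense, for the true Jacobian with any fixed preconditioner.

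**Remark 5.5.** The lower bounds use only (3.2), the continuity of $y$, and its linearity in $\mathbf a$. They therefore also apply to the formulation in [9], which rescales (2.2) and adds constant rank-one terms. The error is still measured against the exact Newton correction.

**Remark 5.6.** Theorems 4.2 and 5.1 remain true, with different constants, if $\mathbf Q$ depends continuously on at most $k$ continuous real-valued functionals of $\phi$. Examples are the mass, the energy, and the minimum and mean of $\phi^2$. Indeed, append these functionals, evaluated at $\phi_\xi$ or $\phi_\xi^\pm$, to the map $\Phi$ in the proof of Lemma 3.1. This doubles $p$ and makes $\mathbf Q$ constant along the resulting orbit, for each sign. Hence (3.2) still holds.

## 6 Concluding Remarks

For $|\phi|\le1$ and $h\le\varepsilon$, the optimal worst-case iteration count over all fixed preconditioners is of order $1+\tau^{1/4}\varepsilon^{-1/2}$. In this setting a fixed preconditioner with a bounded iteration count exists if and only if $\tau=O(\varepsilon^2)$. In the limit of Corollary 4.3, the Jacobian at a pure phase also attains the optimal convergence factor.

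These are worst-case results, and the difficult phase field depends on $\mathbf Q$ and $k$. We do not claim that such phase fields persist during an evolution, or that the factor $k^{-1/2}$ in Theorem 5.1(ii) and the exponents in Remark 5.4 are optimal. Preconditioners that use the whole coefficient $\phi^2$ are not covered.
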